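# On the convergence rate of $L_1$-norm multi-class support vector machines: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Summary

The $L_1$-norm multi-class support vector machine can remain accurate when variables far outnumber observations. Wang and Shen (2007) made this precise through an almost sure rate for its excess hinge risk, proved by an entropy estimate and chaining. A shorter proof can be assembled from symmetrization, contraction, a maximal inequality and a concentration inequality. This article replaces all four by one induction on the sample size, which rests on convexity and on the fact that a hinge is the larger of two linear functions. The rate is proved for every minimizer and every sequence of tuning parameters, with a slightly smaller logarithmic factor.

**Key words:** Excess risk, High dimension, Hinge loss, Uniform deviation.

## 1. Introduction

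Wang and Shen (2007) introduced the $L_1$-norm multi-class support vector machine (L1MSVM), which minimizes an empirical hinge loss under an $L_1$ constraint on the slopes. Consider $n$ observations, $p_n$ variables and constraint level $s_n$, and let $\tau_n=(n^{-1}\log p_n)^{1/2}$. Their Theorem 1 says that the excess hinge risk is almost surely $O(\max(s_n\tau_n\log\tau_n^{-1},d_n))$, where $d_n$ is the approximation error. The proof combines an entropy bound for convex hulls with chaining under sampling without replacement. Shen and Wang (2007) treat further losses, also by entropy methods.

The simplest route we know in the literature uses Rademacher averages, cf. Bartlett and Mendelson (2002) and Kakade, Sridharan and Tewari (2008). It calls on four results, each with its own proof. First, the martingale inequality of McDiarmid (1989) reduces the uniform deviation to its mean. Second, symmetrization brings in a second sample and random signs. Third, the contraction principle removes the hinge, cf. Ledoux and Talagrand (1991, Theorem 4.12) and the short proof of Meir and Zhang (2003). Fourth, a maximal inequality bounds the remaining linear process.

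The first step can be avoided by working under an exponential. Portier (2026) symmetrizes in this way, and Golowich, Rakhlin and Shamir (2018) apply contraction under an exponential. One then needs contraction for a convex function of the supremum, which Ledoux and Talagrand prove by a case analysis over pairs of indices.

We show that for the hinge a single short induction suffices. It involves no net, second sample, Rademacher process or martingale. The convexity step is the one familiar from symmetrization (van der Vaart and Wellner 1996, Section 2.3). Treating one observation at a time comes from proofs of contraction, and the hyperbolic cosine potential is that of Spencer (1977). The resulting deviation bound, and the improved logarithm, also follow from the standard tools. Our contribution is the direct proof, in which the contraction step reduces to choosing one of two linear pieces. We also cover $s_n\to0$, a case allowed by the statement of Wang and Shen but not settled by their finite-sample bound, which carries the factor $3s_n+2k$.

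Section 2 describes the estimator and the method. Section 3 states the theorem and its consequences, Section 4 concludes, and Section 5 gives all proofs.

## 2. Methodology

### 2.1 L1MSVM

Fix the number of classes $k\ge2$. Let $Z=(X,Y)$ have distribution $P$, with $X=(X^{(1)},X^{(2)},\dots)\in[-1,1]^\infty$ and $Y\in\{1,\dots,k\}$. Any other uniform bound on the variables is handled by rescaling. Write $X(p)$ for the first $p$ variables. Let $\mathcal F(p,s)$ consist of the vectors $f=(f_1,\dots,f_k)$ satisfying

$$f_c(x)=w_c^Tx(p)+b_c,\qquad \sum_c\|w_c\|_1\le s,\qquad \sum_cf_c=0,$$

and let $\mathcal F(p)=\bigcup_{s\ge0}\mathcal F(p,s)$. The loss analyzed by Wang and Shen is that of Lee, Lin and Wahba (2004),

$$V(f,z)=\sum_{c\ne y}[1+f_c(x)]_+ . \tag{1}$$

Given independent copies $Z_1,\dots,Z_n$ of $Z$, put $R(f)=EV(f,Z)$ and $R_n(f)=n^{-1}\sum_iV(f,Z_i)$. The estimator is any

$$\hat f\in\arg\min_{f\in\mathcal F(p,s)}R_n(f). \tag{2}$$

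### 2.2 A deviation inequality for hinges

The only probabilistic estimate needed is the following.

**Lemma 1** *Let $U,U_1,\dots,U_n$ be i.i.d. in $[-1,1]^m$, and let $t>0$. With probability at least $1-4m\exp(-nt^2/8)$,*

$$\Big|n^{-1}\sum_{i=1}^n[\theta^TU_i]_+-E[\theta^TU]_+\Big|\le t\|\theta\|_1\quad\text{for all }\theta\in\mathbb R^m. \tag{3}$$

To see the idea, consider a supremum over $\theta$ in which a hinge $\max(u,0)$ is either added or subtracted. When it is added, one of the two pieces $u$ and $0$ gives the same supremum. When it is subtracted, either piece gives an upper bound. Thus one linear piece serves for both signs.

## 3. Statistical learning theory

### 3.1 Framework

Let $R_p^*=\inf_{f\in\mathcal F(p)}R(f)$. As in Wang and Shen (2007), $f^{(p)}$ denotes the best decision function vector in $p$ variables, and its risk means $R_p^*$ even when the infimum is not attained. The excess hinge risk and the approximation error are

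$$e_V(f,f^{(p)})=R(f)-R_p^*,\qquad d(p,s)=\inf_{f\in\mathcal F(p,s)}e_V(f,f^{(p)}).$$

In (2), take $p=p_n\ge2$, so that $\log\tau_n^{-1}$ is defined, and any $s=s_n\ge0$. Put $d_n=d(p_n,s_n)$.

### 3.2 Main result: Convergence rate of $e_V(\hat f,f^{(p)})$

**Theorem 1** *If $\tau_n=(n^{-1}\log p_n)^{1/2}\to0$, then almost surely*

$$e_V(\hat f,f^{(p_n)})=O(\gamma_n),\qquad \gamma_n=\max\big(s_n\tau_n(\log\tau_n^{-1})^{1/2},\,d_n\big).$$

*In particular, $e_V(\hat f,f^{(p_n)})=O(\max(s_n\tau_n\log\tau_n^{-1},d_n))$ almost surely.*

The second assertion is Theorem 1 of Wang and Shen. Their Corollary 1 is the case $s_n=s^*$, $d_n=0$.

They also formulate L1MSVM with the losses $\sum_{c\ne y}[1-f_y+f_c]_+$ and $[1-\min_{c\ne y}(f_y-f_c)]_+$, although their proof concerns (1). The next statement covers both.

**Proposition 1** *Theorem 1 holds for every nonnegative loss $V(f,z)=\max_{1\le\nu\le N}\ell_{\nu,y}(f(x))$, where the $\ell_{\nu,y}$ are affine functions on $\mathbb R^k$.*

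### 3.3 Consequence: Convergence rate of $|e(\hat f,f^{(p)})|$

Return to the loss (1). Let $\mathrm{Err}(f)=P(Y\ne\arg\max_cf_c(X))$, $e(f,g)=\mathrm{Err}(f)-\mathrm{Err}(g)$ and $\|f\|^2=\sum_cEf_c(X)^2$. The following conditions are implied by those of the same names in Wang and Shen (2007).

**Assumption B1:** Each $R_p^*$ is attained, at $f^{(p)}$. There are $r\ge1$, $\alpha>0$, and positive $c_1,c_2,\epsilon_0$ depending on $p$, such that for $f\in\mathcal F(p)$ and $0<\epsilon\le\epsilon_0$,

$$\|f-f^{(p)}\|\ge\epsilon\ \Rightarrow\ e_V(f,f^{(p)})\ge c_1\epsilon^r,\qquad \|f-f^{(p)}\|\le\epsilon\ \Rightarrow\ |e(f,f^{(p)})|\le c_2\epsilon^\alpha .$$

**Assumption B2:** Every class has positive probability, and there is a $p^*$ such that $X(p^*)$ has a Lebesgue density and $R^*_{p^*}$ is not attained.

Under B2 we show that $R_p^*=0$ for $p\ge p^*$, and $\mathrm{Err}(f^{(p)})$ is accordingly read as $0$.

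**Corollary 1** *Let $\tau_n\to0$. Under B1, $|e(\hat f,f^{(p_n)})|=O(c(p_n)\gamma_n^{\alpha/r})$ almost surely, where $c(p)=c_1^{-\alpha/r}\max(c_2,\epsilon_0^{-\alpha})$. Under B2 with $p_n\ge p^*$, $|e(\hat f,f^{(p_n)})|=O(\gamma_n)$ almost surely.*

This yields their Corollaries 2 and 3. Their Corollary 4 follows by the triangle inequality.

## 4. Summary

The rate for L1MSVM follows from one induction and a deterministic treatment of the intercepts. The underlying bound holds for all $s$ on a single event, so it also applies when $s$ is chosen from the data. The simplification depends on the loss being a maximum of finitely many affine functions. It does not prove the contraction principle for general Lipschitz losses.

## 5. Appendix: technical proofs

Theorem 1 follows from the finite-sample bound in Theorem 2, which follows from Lemma 1. These three proofs come first and use no empirical process theory. The proofs of Corollary 1 and Proposition 1 are supplements.

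**Theorem 2** *There is a constant $C$, depending only on $P$ and $k$, with the following property. For all $n$, $p$ and $0<t\le1/C$, with probability at least $1-4k(p+1)\exp(-nt^2/8)$,*

$$e_V(\hat f,f^{(p)})\le d+Ct(s+d),\qquad d=d(p,s), \tag{4}$$

*simultaneously for all $s\ge0$ and all $\hat f$ in (2).*

For $f\in\mathcal F(p,s)$, regard its intercept vector $b$ as a constant member of $\mathcal F(p,s)$. Put $a_c=1+b_c$, so that $\sum_ca_c=k$. With $q_c=P(Y\ne c)$ and $q=\min_cq_c$,

$$R(b)=\sum_cq_c[a_c]_+,\qquad \min_bR(b)=kq,\qquad |R(f)-R(b)|\le s. \tag{5}$$

Hence $kq-s\le R_p^*+d\le kq$. Let $\hat q_c$ and $\hat q$ be the empirical versions of $q_c$ and $q$, and let $\Delta=R-R_n$.

**Proof of Theorem 2:** Let $\Delta_c(a,w)$ be the expectation of $I[Y\ne c]\,[a+w^TX(p)]_+$ minus its sample mean, so that $\Delta(f)=\sum_c\Delta_c(a_c,w_c)$. Apply Lemma 1 to $U=I[Y\ne c]\,(1,X(p))$ for each $c$. With the stated probability,

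$$|\Delta_c(a,w)|\le t(|a|+\|w\|_1)\quad\text{for all }c,a,w. \tag{6}$$

We work on this event and write $e_V$ for the left side of (4).

*Case 1: $R_p^*<kq$, so some linear rule beats all constants.* Here $q>0$, and (5) gives

$$\sum_c|a_c|\le2\sum_c[a_c]_+\le2(R(f)+s)/q.$$

By (6), with $\eta=3t/q$,

$$|\Delta(f)|\le\eta\,(R(f)+s)\quad\text{for all }f\in\mathcal F(p,s). \tag{7}$$

Thus $R_n(\hat f)\le R_n(f)$ implies $(1-\eta)R(\hat f)\le(1+\eta)R(f)+2\eta s$. The infimum of $R(f)$ over $\mathcal F(p,s)$ is $R_p^*+d\le k$, so for $\eta\le1/2$,

$$e_V\le d+4\eta(s+k).$$

Let $p_0$ be the least dimension with $R_{p_0}^*<kq$, and put $\delta=kq-R^*_{p_0}$. Then $s+d\ge kq-R_p^*\ge\delta$, so $s+k\le(1+k/\delta)(s+d)$. This proves (4) for $C\ge12(1+k/\delta)/q$.

*Case 2: $R_p^*=kq$, so a constant is optimal.* The function $[a+w^Tx]_+-[a]_+$ on $[-1,1]^p$ is unchanged when $a$ is moved to the nearest point of $[-\|w\|_1,\|w\|_1]$. Therefore (6) gives $|\Delta_c(a,w)-\Delta_c(a,0)|\le3t\|w\|_1$, and

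$$|\Delta(f)-\Delta(b)|\le3ts. \tag{8}$$

Next write

$$R(b)-kq=\sum_c(q_c-q)[a_c]_++q\Big(\sum_c[a_c]_+-k\Big), \tag{9}$$

where every factor is nonnegative. Let $\kappa$ be the least positive number among the coefficients $q_c-q$ and $q$. It exists because $\sum_cq_c=k-1>0$.

The same identity holds for $R_n(b)-k\hat q$, with nonnegative coefficients $\hat q_c-\hat q$ and $\hat q$. These are within $2t$ of those in (9), since $|q_c-\hat q_c|=|\Delta_c(1,0)|\le t$. Comparing term by term,

$$R_n(b)-k\hat q\ge(1-\eta)(R(b)-kq),\qquad\eta=2t/\kappa.$$

Now use $R_n(\hat f)\le k\hat q$, (8), the last display and (5):

$$e_V\le k\hat q-kq+\Delta(\hat b)+3ts\le\eta\,(R(\hat b)-kq)+3ts\le\eta\,(e_V+s)+3ts .$$

For $\eta\le1/2$ this gives $e_V\le10ts/\kappa$, which proves (4) for $C\ge10/\kappa$. □

Wang and Shen work with empirical and population minimizers satisfying $\|b\|_1\le2(s+k)$. For such minimizers, (6) alone gives $|\Delta|\le3t(s+k)$, and hence the distribution-free bound $e_V\le d+6t(s+k)$. The two cases above serve only to allow arbitrary minimizers and arbitrarily small $s$.

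**Proof of Theorem 1:** Take $t_n^2=8n^{-1}\log(n^2(p_n+1))$. Since $\log n=\log\log p_n+2\log\tau_n^{-1}$ and $p_n\ge2$, we have $t_n=O(\tau_n(\log\tau_n^{-1})^{1/2})\to0$. The exceptional probabilities in Theorem 2 are at most $4k/n^2$. By the Borel–Cantelli lemma, (4) holds with $t=t_n$ for all large $n$, almost surely. □

**Proof of Lemma 1:** Let $\Theta=\{\theta:\|\theta\|_1\le1\}$. Fix $\lambda>0$ and one of the two signs, and put

$$S_n(\theta)=\pm\frac\lambda2\sum_{i=1}^n\big([\theta^TU_i]_+-E[\theta^TU]_+\big).$$

We prove by induction on $n$ that, for every $v\in\mathbb R^m$,

$$E\sup_{\theta\in\Theta}\exp\big(\theta^Tv+S_n(\theta)\big)\le2(\cosh\lambda)^n\sum_{j=1}^m\cosh v_j. \tag{10}$$

For $n=0$ the left side is $\exp\|v\|_\infty$, and (10) holds.

For $n\ge1$, fix $U_1,\dots,U_{n-1}$. For bounded functions $g$ on $\Theta$, set

$$M(g)=\sup_{\theta\in\Theta}\exp\big(\theta^Tv+S_{n-1}(\theta)+g(\theta)\big).$$

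The functional $M$ is convex and nondecreasing. Let $u(\theta)=\lambda\theta^TU_n$ and $u_+=\max(u,0)$. A supremum commutes with a maximum, so $M(u_+)=M(h)$ for some $h\in\{u,0\}$. Also $-u_+\le-h$ and $2M(0)\le M(u)+M(-u)$. Hence

$$M(u_+)+M(-u_+)\le M(h)+M(-h)\le M(u)+M(-u). \tag{11}$$

Let $E_n$ denote expectation over $U_n$. The increment $S_n-S_{n-1}$ is the midpoint of $\pm u_+$ and $\mp E_nu_+$. Convexity, Jensen's inequality and (11) give

$$E_nM(S_n-S_{n-1})\le\tfrac12E_n\big(M(u_+)+M(-u_+)\big)\le\tfrac12E_n\big(M(u)+M(-u)\big).$$

Integrate over $U_1,\dots,U_{n-1}$. For fixed $U_n$, the induction hypothesis applies at $v+\lambda U_n$ and at $v-\lambda U_n$. The left side of (10) is therefore at most

$$(\cosh\lambda)^{n-1}\sum_jE\Big(\cosh(v_j+\lambda U_n^{(j)})+\cosh(v_j-\lambda U_n^{(j)})\Big).$$

The bracket equals $2\cosh v_j\cosh(\lambda U_n^{(j)})\le2\cosh v_j\cosh\lambda$. This proves (10).

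Take $v=0$ and $\lambda=t/2$. By Markov's inequality and $\cosh\lambda\le e^{\lambda^2/2}$,

$$P\Big(\sup_\Theta S_n>\lambda nt/2\Big)\le2m\exp(n\lambda^2/2-\lambda nt/2)=2m\exp(-nt^2/8).$$

The two signs together give (3) on $\Theta$, and positive homogeneity extends it to $\mathbb R^m$. □

Theorem 1 is now fully proved. We turn to the supplements.

**Proof of Corollary 1:** Under B1 we follow Wang and Shen. Put $\epsilon_1=(e_V(f,f^{(p)})/c_1)^{1/r}$. If $\epsilon_1<\epsilon_0$, then $\|f-f^{(p)}\|<\epsilon$ for every $\epsilon\in(\epsilon_1,\epsilon_0]$, so $|e(f,f^{(p)})|\le c_2\epsilon_1^\alpha$. Otherwise $|e(f,f^{(p)})|\le1\le(\epsilon_1/\epsilon_0)^\alpha$. Now apply Theorem 1.

Under B2, take a minimizing sequence $g^{(l)}$ in $\mathcal F(p^*)$. Its coefficient norms $A_l$ tend to infinity, because the infimum is not attained. Along a subsequence, $g^{(l)}/A_l\to g\ne0$, and

$$E\sum_{c\ne Y}[g_c(X)]_+=\lim_lR(g^{(l)})/A_l=0.$$

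So almost surely $g_c(X)\le0$ for all $c\ne Y$. If some $g_c$ vanished identically, the zero-sum constraint would force $g(X)=0$ almost surely on $\{Y=c\}$. This is impossible, since $P(Y=c)>0$ and $X(p^*)$ has a density.

Each $g_c$ is thus a nonzero affine function, so almost surely $g_c(X)<0$ for all $c\neq Y$. Bounded convergence gives $R(lg)\to0$ as $l\to\infty$, and $R_p^*=0$ for $p\ge p^*$. Finally, $\max_cf_c\ge0$ implies $\mathrm{Err}(f)\le R(f)=e_V(f,f^{(p)})$, and Theorem 1 applies. □

**Proof of Proposition 1:** Lemma 1 holds for $\max_{\nu\le N}\theta_\nu^TU$, with $\theta=(\theta_1,\dots,\theta_N)$ and $Nm$ in place of $m$. Indeed, let $u_\nu=\lambda\theta_\nu^TU_n$ and $h=\max_\nu u_\nu$, and choose $\mu$ with $M(h)=M(u_\mu)$. By monotonicity and convexity, (11) is replaced by

$$M(h)+M(-h)\le M(u_\mu)+M(-u_\mu)\le2^{1-N}\sum_{\sigma\in\{-1,1\}^N}M\Big(\sum_\nu\sigma_\nu u_\nu\Big).$$

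A separate sign for each component also appears in Maurer (2016). Each coordinate of $v$ is again shifted symmetrically by at most $\lambda$, so the induction closes as before.

Apply this version to $U=(I[Y=y]\,(1,X(p)))_{y=1}^k$. The exceptional probability is at most $4Nk(p+1)\exp(-nt^2/8)$. It remains to supply the analogues of (5) and (7)–(9).

Let the $\ell_{\nu,y}$ be $L$-Lipschitz for the $L_1$-norm. For $f\in\mathcal F(p,s)$,

$$V(f,z)-V(b,z)=\max_\nu(\alpha_{\nu,y}+\beta_{\nu,y}^Tx(p)),\qquad\max_\nu\alpha_{\nu,y}=0,\qquad\|\beta_{\nu,y}\|_1\le Ls.$$

This maximum lies in $[-Ls,Ls]$ and is unchanged when $\alpha_{\nu,y}$ is replaced by $\max(\alpha_{\nu,y},-2Ls)$. Hence

$$|R(f)-R(b)|\le Ls,\qquad|\Delta(f)-\Delta(b)|\le3kNLts.$$

Let $\pi$ and $\hat\pi$ be the vectors of class probabilities and class frequencies, and let $\psi(b)\in\mathbb R_+^k$ list the losses of $b$ at the $k$ labels. Then $R(b)=\pi^T\psi(b)$ and $R_n(b)=\hat\pi^T\psi(b)$. We have $|\hat\pi_y-\pi_y|\le Nt$, and almost surely $\hat\pi_y=0$ whenever $\pi_y=0$. Thus $|\Delta(b)|\le O(t)R(b)$, and (7) holds with $\eta=O(t)$.

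The set $Q=\{\psi(b):\sum_cb_c=0\}+\mathbb R_+^k$ is a projection of a polyhedron, hence a polyhedron, and its recession cone is $\mathbb R_+^k$. A nonempty polyhedron is the sum of a polytope and its recession cone (Schrijver 1986, Section 8.2). So $Q=\mathrm{conv}\{z_1,\dots,z_J\}+\mathbb R_+^k$, and $\rho:=\min_bR(b)=\min_j\pi^Tz_j$. Write $\psi(b)=\sum_j\omega_jz_j+\xi$, with convex weights $\omega_j$ and $\xi\ge0$. Then (9) is replaced by

$$R(b)-\rho=\sum_j(\pi^Tz_j-\rho)\,\omega_j+\sum_y\pi_y\,\xi_y .$$

The finitely many coefficients $\pi^Tz_j-\rho$ and $\pi_y$ do not depend on $b$. Their empirical versions are nonnegative and differ from them by $O(t)$.

Both cases in the proof of Theorem 2 now apply, with $\rho$ in place of $kq$ and with $C$ depending also on $V$. The proof of Theorem 1 is unchanged. □
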